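\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A short proof of a Chv\'{a}tal-type theorem for the $F$-distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Lu and Hu proved that the infimum of $P(X\le\kappa E[X])$ over all
$F$-random variables $X$ with integer degrees of freedom $d_1\ge1$ and $d_2\ge3$
is $0$ for $0<\kappa<1$, is $\frac12$ (and is not attained) for $\kappa=1$, and
is at least $\frac12$ for $\kappa>1$. We derive this theorem directly from the
inequality $\sinh x>x$ for $x>0$ and the central limit theorem. A brief further
argument shows that for $\kappa>1$ the infimum is at least
$\frac2\pi\arctan\sqrt\kappa$, which confirms their conjecture that it exceeds
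$\frac12$.
\end{abstract}

\section{Introduction and main result}

How small can the probability be that a random variable does not exceed its
mean? For binomial variables with $n\ge2$ trials and integer mean, Chv\'{a}tal's
theorem says that this probability is least when the mean is the integer nearest
to $2n/3$; see \cite{BPR23,Ja21,Su21}. The same question was later treated for
other families, among them the Gamma distribution (\cite{SHS}) and the
$F$-distribution (\cite{ZLH}). This note concerns the latter.

Throughout, $d_1\ge1$ and $d_2\ge3$ are integers, and $X_{d_1,d_2}$ has the law of
$(U/d_1)/(V/d_2)$, where $U$ and $V$ are independent $\chi^2$ variables with $d_1$
and $d_2$ degrees of freedom. Its mean and distribution function are
\begin{equation}\label{basic}
E[X_{d_1,d_2}]=\frac{d_2}{d_2-2},\qquad
P(X_{d_1,d_2}\le x)=I_{\frac{d_1x}{d_1x+d_2}}\Big(\frac{d_1}2,\frac{d_2}2\Big),
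\quad x>0,
\end{equation}
where
\[
I_x(a,b):=\frac{1}{B(a,b)}\int_0^x t^{a-1}(1-t)^{b-1}dt,\qquad
B(a,b):=\int_0^1 t^{a-1}(1-t)^{b-1}dt.
\]
Our purpose is to give a short, self-contained proof of the following theorem.

\begin{thm}[Zhou, Lu and Hu \cite{ZLH}]\label{main}
For all integers $d_1\ge1$ and $d_2\ge3$,
\begin{equation}\label{half}
P\left(X_{d_1,d_2}\le E[X_{d_1,d_2}]\right)>\frac12 .
\end{equation}
Moreover, with the infimum taken over these integers,
\[
\inf_{d_1,d_2}P\left(X_{d_1,d_2}\le\kappa E[X_{d_1,d_2}]\right)
\begin{cases}
=0, & 0<\kappa<1,\\
=\frac12, & \kappa=1,\\
\ge\frac12, & \kappa>1.
\end{cases}
\]
\end{thm}

It was conjectured in \cite[Remark 2.4]{ZLH} that the last inequality is strict.
Once Theorem \ref{main} is proved, we deduce this in an explicit form.

\begin{prop}\label{extra}
For all integers $d_1\ge1$ and $d_2\ge3$ and every $\kappa>1$,
\[
P\left(X_{d_1,d_2}\le\kappa E[X_{d_1,d_2}]\right)
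>\frac2\pi\arctan\sqrt\kappa>\frac12 .
\]
\end{prop}

\begin{rem}\rm
(i) The substance of Theorem \ref{main} is \eqref{half}. The proof in \cite{ZLH}
establishes a recurrence for $I_x(a,b)$, deduces monotonicity under
$d_2\mapsto d_2+2$, and lets $d_2\to\infty$ by Stirling's formula. It then invokes
the result for the Gamma distribution in \cite[Section 2.1]{SHS}, which rests on a
second monotonicity argument followed by the classical limit theorems. Of these
steps we keep only the idea of ending with a limit theorem.

(ii) Inequality \eqref{half} says that the median is smaller than the mean, and in
this form it is older. Groeneveld and Meeden \cite{GM77} sketched a proof of the
mode--median--mean inequality for the $F$-distribution; see also \cite{Ru78,vZ79}.
In that approach the density is reflected about the median, which is not known
explicitly. One shows that the density and its reflection cross only once, and
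then converts this sign pattern into an inequality for the mean.

(iii) We borrow the idea of reflection from that literature, but change the
variable and the centre. If $T$ is the beta variable behind \eqref{basic}, then
the \emph{mean} of $X_{d_1,d_2}$ corresponds exactly to the \emph{mode} of $\ln T$.
After reflection about this explicit point, one side of the density of $\ln T$
lies entirely below the other. Thus there are no crossings to count, no passage
from median to mean, and no cases depending on $d_1$ or $d_2$. The function $g$
used below and its maximum point $q$ already occur in the proof of
\cite[Lemma 2.2]{ZLH}, where they serve to compare $d_2$ with $d_2+2$.

(iv) A related comparison of median and mode, for $\ln\frac{T}{1-T}$, is made by
Lyon \cite{Ly26}. It bounds the median of the Beta$(a,b)$ law above by $a/(a+b)$
when $a<b$. This implies \eqref{half} for $d_1<d_2$, but the bound is reversed when
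$a>b$.
\end{rem}

\section{Proof}

Put
\[
a:=\frac{d_1}2,\qquad b:=\frac{d_2}2,\qquad q:=\frac{a}{a+b-1}\in(0,1).
\]
Then \eqref{basic} gives
\begin{equation}\label{beta}
P\left(X_{d_1,d_2}\le E[X_{d_1,d_2}]\right)=I_q(a,b).
\end{equation}

\subsection{Case $\kappa\le1$}

\begin{lem}\label{key}
If $a>0$ and $b>1$ are real and $q=\frac a{a+b-1}$, then $I_q(a,b)>\frac12$.
\end{lem}
{\bf Proof.} Let $g(t):=t^a(1-t)^{b-1}$ and $0<s<\ln(1/q)$. We use the expansions
\[
a=(b-1)\frac q{1-q}=(b-1)\sum_{n\ge1}q^n,\qquad
-\ln(1-t)=\sum_{n\ge1}\frac{t^n}n\quad(0<t<1).
\]
Since $\sinh x>x$ for $x>0$, they yield
\[
\ln\frac{g(qe^{-s})}{g(qe^{s})}
=(b-1)\ln\frac{1-qe^{-s}}{1-qe^{s}}-2as
=2(b-1)\sum_{n\ge1}\frac{q^n}{n}\big(\sinh(ns)-ns\big)>0 .
\]
Hence, substituting $t=qe^{s}$ on the left and $t=qe^{-s}$ on the right,
\[
\int_q^1g(t)\frac{dt}t=\int_0^{\ln(1/q)}g(qe^{s})\,ds
<\int_0^{\infty}g(qe^{-s})\,ds=\int_0^qg(t)\frac{dt}t .
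\]
After division by $B(a,b)$ this reads $1-I_q(a,b)<I_q(a,b)$. \hfill$\Box$

\bigskip

Lemma \ref{key} and \eqref{beta} prove \eqref{half}. To find the infima, take
$d_1=d_2=n$ and write $X_{n,n}=U_n/V_n$, where $U_n$ and $V_n$ are independent and
each is a sum of $n$ independent $\chi^2_1$ variables (of mean $1$ and variance
$2$). The central limit theorem, the law of large numbers and Slutsky's lemma give
\[
\sqrt n\,(X_{n,n}-1)=\frac{(U_n-V_n)/\sqrt n}{V_n/n}
\ \xrightarrow{\ d\ }\ N(0,4).
\]
The corresponding threshold
$\sqrt n\,(\kappa E[X_{n,n}]-1)=\sqrt n\,\big(\kappa-1+\frac{2\kappa}{n-2}\big)$
tends to $-\infty$ if $\kappa<1$ and to $0$ if $\kappa=1$. Therefore
\[
\lim_{n\to\infty}P\left(X_{n,n}\le\kappa E[X_{n,n}]\right)=
\begin{cases}
0, & 0<\kappa<1,\\
\frac12, & \kappa=1.
\end{cases}
\]
Together with \eqref{half}, this determines the infimum for $0<\kappa\le1$.

\subsection{Case $\kappa>1$}

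The probability is nondecreasing in $\kappa$, so by \eqref{half} its infimum is at
least $\frac12$. This completes the proof of Theorem \ref{main}. \hfill$\Box$

\bigskip

\noindent{\bf Proof of Proposition \ref{extra}.} Let $c:=b-1$, so that
$a,c\ge\frac12$, and let $Y:=X_{d_1,d_2}/E[X_{d_1,d_2}]$. By \eqref{basic},
$P(Y\le y)=I_{ay/(ay+c)}(a,b)$, so the density $f(y)$ of $Y$ is a constant multiple
of $y^{a-1}(ay+c)^{-(a+c+1)}$. Set $w(y):=\sqrt y\,(1+y)f(y)$. For $y\ge1$,
\begin{align*}
\frac{w'(y)}{w(y)}
&=\frac{a-\frac12}{y}+\frac1{1+y}-\frac{a(a+c+1)}{ay+c}\\
&=\frac{y-1}{y}\left(\frac1{2y+2}-\frac1{y/c+1/a}\right)-\frac a{ay+c}<0,
\end{align*}
because $y/c+1/a\le2y+2$. Thus $w$ decreases on $[1,\infty)$.

The substitution $y=\tan^2\theta$ gives
\[
P(Y>x)=\int_{\arctan\sqrt x}^{\pi/2}2w(\tan^2\theta)\,d\theta,\qquad x\ge1 .
\]
As the integrand decreases, its average over $[\arctan\sqrt\kappa,\frac\pi2)$ is at
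most its average over $[\frac\pi4,\frac\pi2)$. Using \eqref{half}, we obtain
\[
\frac{P(Y>\kappa)}{\frac\pi2-\arctan\sqrt\kappa}
\le\frac{P(Y>1)}{\pi/4}<\frac2\pi .
\]
Hence $P(Y\le\kappa)>\frac2\pi\arctan\sqrt\kappa$, and the right-hand side exceeds
$\frac12$ since $\kappa>1$. \hfill$\Box$

\begin{rem}\rm
Suppose that $d_1$ and $d_2$ are even, and put $n=a+b-1$ and $m=b-1$. The standard
identity $I_x(a,b)=P({\rm Bin}(n,x)\ge a)$ turns \eqref{beta} into
\[
P\left(X_{d_1,d_2}\le E[X_{d_1,d_2}]\right)=P\big({\rm Bin}(n,m/n)\le m\big),
\]
which is the very probability in Chv\'{a}tal's theorem. For such parameters,
Lemma \ref{key} recovers the classical fact that an integer mean of a binomial
distribution is also its median (\cite{JS68}).
\end{rem}

\end{document}
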